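# Lifting before expanding: A short proof of nonlinear moment matching on quadratic manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padhi and Gugercin proved that projecting a linear control system onto a quadratic manifold, computed from two Sylvester equations, preserves its nonlinear moments. Their theorem concerns analytic solutions of the invariance equations. It assumes that the projection is well defined and that the full and reduced state matrices are nonresonant with the signal generator. This paper gives a short algebraic proof under the same assumptions. Once the reduced invariant manifold is lifted to the full state space, its error satisfies a homogeneous linear equation with constant matrices. The lowest-degree term of that equation and the Cayley–Hamilton theorem force the error to vanish. The proof needs no recursion for Taylor coefficients and no estimates, and it applies unchanged to polynomial manifolds of any degree.

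**Keywords:** Quadratic manifolds; Model order reduction; Nonlinear moment matching; Invariance equation; LTI systems

## 1. Introduction

Model order reduction replaces a large full-order model (FOM) by a small reduced-order model (ROM) that retains selected features of its response. For linear time-invariant (LTI) systems, a standard choice is to retain values of the transfer function, called moments. This is achieved by projecting onto a subspace computed from a Sylvester equation [1, 7]. For transport-dominated problems, accurate subspaces tend to be large, which has motivated projection onto quadratic manifolds [4, 8].

Moments in this nonlinear setting are understood in the sense of Astolfi [3]. The system is driven by a signal generator, and the moment is the output along an invariant manifold of the interconnection. In [13, Theorem 4.5], Padhi and Gugercin show that a quadratic manifold ROM of an LTI system matches these moments, for generators with linear dynamics and quadratic output. Their proof determines the invariant manifolds of the FOM and the ROM by two separate power series computations, following the approach of [11]; see also [10].

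Two other works are close to the present one. In [6, Corollary 2], building on [3], Cruz Varona et al. observe that nonlinear projection onto a solution of the invariance equation reproduces the steady-state output. They assume that both models are exponentially stable, which [13] does not. In [14, Section 2], Park et al. prove that nonresonance determines the Taylor polynomials of solutions of a general nonlinear invariance equation. They use a recursion, remainder estimates, and the known spectrum of the homological operator.

The proof given here uses the linearity of the FOM to remove these computations. Its two elementary devices are classical. Inspecting a lowest-degree term is standard in normal form theory [2, Chapter 5], and the Cayley–Hamilton step is adapted from the textbook proof of Sylvester's theorem [9, Section 2.4]. The contributions are as follows.

- We rewrite the nonlinear invariance equation of the ROM as a linear equation, (9) below, for the lifted error. Existence of a solution is then immediate, and uniqueness takes one step that is the same in every degree.
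- We obtain Theorem 4.2, which contains Theorems 4.1, 4.3 and 4.5 of [13]. As there, it concerns analytic solutions and assumes nonresonance and a well-defined projection. No result of [13] is used.

Section 2 fixes the notation, and Section 3 describes the reduced system. Section 4 proves the theorem. Section 5, which the proof does not need, discusses non-analytic solutions and compares the argument with earlier ones.

## 2. Background

This section collects the notation and recalls the definition of a nonlinear moment.

### 2.1. Notation

Fix $S\in\mathbb R^{r\times r}$. For $\omega\in\mathbb R^r$ and $k\ge1$, the $k$-th Kronecker power of $\omega$ and the $k$-th Kronecker sum of $S$ are

$$
\omega^{(k)}=\omega\otimes\cdots\otimes\omega,\qquad S_k=\sum_{j=1}^k I_{r^{j-1}}\otimes S\otimes I_{r^{k-j}} .
$$

A square matrix $F$ is called *nonresonant* if it shares no eigenvalue with any $S_k$, $k\geq 1$. This is the spectral condition of [13].

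For a vector-valued map $g$ with Jacobian $Dg$, let

$$
(\mathcal Lg)(\omega)=Dg(\omega)\,S\omega
$$

be its derivative along $\dot\omega=S\omega$. The operator $\mathcal L$ is linear and commutes with left multiplication by constant matrices. By the product rule,

$$
\mathcal L\,\omega^{(k)}=S_k\,\omega^{(k)}. \tag{1}
$$

If $g$ is analytic at $0$, we write $g_k$ for its homogeneous part of degree $k$. It has the form $g_k(\omega)=P\omega^{(k)}$ for some matrix $P$. By (1), $\mathcal L$ preserves degrees, that is, $(\mathcal Lg)_k=\mathcal Lg_k$.

### 2.2. Invariance equations and nonlinear moments

We use the signal generator

$$
\dot\omega=S\omega,\qquad u=\ell(\omega)=L_1\omega+L_2\omega^{(2)},
$$

with $L_1\in\mathbb R^{m\times r}$ and $L_2\in\mathbb R^{m\times r^2}$.

**Definition 2.1** (Nonlinear moment [3]). The *invariance equation* of a system $\dot x=f(x,u)$, $y=h(x)$ is

$$
\mathcal L\pi=f(\pi,\ell),\qquad \pi(0)=0 .
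$$

If it has a unique solution $\pi$ near the origin, then $\pi$ is the *center manifold mapping* and $h\circ\pi$ is the *nonlinear moment* of the system.

Solutions that agree near the origin are identified. As in [13], where both invariance equations are treated by power series, uniqueness refers to analytic solutions. Section 5.1 shows that this restriction cannot be dropped in general.

## 3. The quadratic reduced system in lifted form

The FOM is the LTI system

$$
\dot x=Ax+Bu,\qquad y=Cx,
$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. Its invariance equation is

$$
(\mathcal L-A)\Pi=B\ell,\qquad \Pi(0)=0, \tag{2}
$$

and its moment is $\mathcal M=C\Pi$.

The construction of [13] starts from the solutions $V_1\in\mathbb R^{n\times r}$ and $V_2\in\mathbb R^{n\times r^2}$ of

$$
V_kS_k-AV_k=BL_k,\qquad k=1,2. \tag{3}
$$

For nonresonant $A$ these are well defined, by Sylvester's theorem: $XG-FX=Y$ has exactly one solution $X$ whenever the square matrices $F$ and $G$ share no eigenvalue [9]. Take any $W\in\mathbb R^{n\times r}$ with $W^\top V_1$ invertible, and put

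$$
\Phi(z)=V_1z+V_2z^{(2)},\qquad Z=(W^\top V_1)^{-1}W^\top ,
$$

so that $ZV_1=I_r$. The ROM of [13, (23)–(24)] is

$$
M_r(z)\,\dot z=A_rz+H_rz^{(2)}+B_ru,\qquad y_r=CV_1z+CV_2z^{(2)}, \tag{4}
$$

where

$$
A_r=ZAV_1,\quad H_r=ZAV_2,\quad B_r=ZB,\quad M_r(z)=I_r+ZV_2(I_r\otimes z+z\otimes I_r).
$$

Since $M_r(z)$ is invertible near $z=0$, the invariance equation of the ROM can be written as

$$
M_r(\pi_r)\,\mathcal L\pi_r=A_r\pi_r+H_r\pi_r^{(2)}+B_r\ell,\qquad \pi_r(0)=0. \tag{5}
$$

We now restate this in terms of the lifted map $\Phi\circ\pi_r$. By definition,

$$
M_r(z)=Z\,D\Phi(z),\qquad A_rz+H_rz^{(2)}=ZA\Phi(z),\qquad y_r=C\Phi(z).
$$

The chain rule gives $D\Phi(\pi_r)\,\mathcal L\pi_r=\mathcal L(\Phi\circ\pi_r)$. Hence (5) is the equation

$$
Z(\mathcal L-A)(\Phi\circ\pi_r)=ZB\ell,\qquad \pi_r(0)=0, \tag{6}
$$

and the moment of the ROM is $\widehat{\mathcal M}=C\,\Phi\circ\pi_r$.

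## 4. Proving the moment matching theorem

This section proves one lemma and applies it twice, to $A$ and to $A_r$.

### 4.1. A consequence of the Cayley–Hamilton theorem

**Lemma 4.1.** *Let $F$ be nonresonant. If $g$ is analytic near $0$, $g(0)=0$ and $\mathcal Lg=Fg$, then $g=0$.*

*Proof.* Fix $k\ge1$ and write $g_k=P\omega^{(k)}$. Since $\mathcal L$ preserves degrees, $\mathcal Lg_k=Fg_k$. Let $\chi$ be the characteristic polynomial of $S_k$. As $\mathcal L$ commutes with constant matrices, (1) and the Cayley–Hamilton theorem give

$$
\chi(F)\,g_k=\chi(\mathcal L)\,g_k=P\,\chi(S_k)\,\omega^{(k)}=0. \tag{7}
$$

No eigenvalue of $F$ is a root of $\chi$, so $\chi(F)$ is invertible and $g_k=0$. ∎

### 4.2. The interpolation guarantee

**Theorem 4.2** (Padhi and Gugercin [13]). *Let $A$ be nonresonant, let $V_1,V_2$ solve (3), and let $W$ be such that $W^\top V_1$ is invertible and $A_r$ is nonresonant. Then $\Pi=\Phi$ is the unique analytic solution of (2), and $\pi_r(\omega)=\omega$ is the unique analytic solution of (5). Consequently, for all $\omega$ near $0$,*

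$$
\Pi(\omega)=V_1\pi_r(\omega)+V_2\big(\pi_r(\omega)\otimes\pi_r(\omega)\big)\qquad\text{and}\qquad \mathcal M(\omega)=\widehat{\mathcal M}(\omega).
$$

*Proof.* By (1) and (3),

$$
(\mathcal L-A)\Phi=B\ell. \tag{8}
$$

Thus $\Phi$ solves (2). It is the only analytic solution, by Lemma 4.1 applied to $\Pi-\Phi$.

Substituting (8) into (6) turns the invariance equation of the ROM into

$$
Z(\mathcal L-A)(\Phi\circ\pi_r-\Phi)=0, \tag{9}
$$

which the identity map solves. Suppose $\pi_r=\omega+d$ is another analytic solution, and let $d_k$, $k\ge1$, be the lowest nonzero homogeneous part of $d$. In

$$
\Phi\circ\pi_r-\Phi=V_1d+V_2(\omega\otimes d+d\otimes\omega+d\otimes d),
$$

the second summand has only terms of degree greater than $k$. The part of (9) of degree $k$ is therefore

$$
0=Z(\mathcal L-A)V_1d_k=(\mathcal L-A_r)d_k .
$$

Lemma 4.1 gives $d_k=0$, a contradiction. Hence $\pi_r$ is the identity and $\Pi=\Phi\circ\pi_r$. Multiplying by $C$ gives $\mathcal M=\widehat{\mathcal M}$. ∎

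**Remark 4.3.** The degree two plays no role. Let $\ell=\sum_{k=1}^qL_k\omega^{(k)}$ and $\Phi=\sum_{k=1}^qV_k\omega^{(k)}$, with $V_k$ given by (3) for $k\le q$. Define the ROM by $Z\,D\Phi(z)\dot z=Z(A\Phi(z)+Bu)$ and $y_r=C\Phi(z)$. Each term of $\Phi(\omega+d)-\Phi(\omega)-V_1d$ contains a factor $d$ and at least one further factor $\omega$ or $d$. Under the same assumptions on $A$, $W$ and $A_r$, the same proof therefore gives $\Pi=\Phi$, $\pi_r(\omega)=\omega$ and $\mathcal M=\widehat{\mathcal M}$.

## 5. Scope of the theorem and comparison with existing proofs

The proof is now complete. This section explains the choice of solution class and identifies the steps of earlier arguments that have been removed.

### 5.1. Non-analytic solutions

The statement of [13, Theorem 4.3] does not name a class of solutions, although its proof assumes a power series. The following example shows that nonresonance alone does not give uniqueness among $C^\infty$ solutions. Nonuniqueness caused by flat functions is a familiar phenomenon [5, 14].

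**Example 5.1.** Let

$$
S=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad A=-\tfrac12I_3,\quad B=W=\begin{bmatrix}I_2\\0\end{bmatrix},\quad C=\begin{bmatrix}1&0&0\end{bmatrix},\quad L_1=S+\tfrac12I_2,\quad L_2=0 .
$$

Then $V_1=B$, $V_2=0$ and $A_r=-\frac12I_2$. Every $S_k$ has integer eigenvalues, so $A$ and $A_r$ are nonresonant. Set

$$
\varphi(\omega)=|\omega_2|^{1/2}\exp\!\big(-(\omega_1\omega_2)^{-2}\big)
$$

off the coordinate axes, and $\varphi=0$ on them. On bounded sets, each derivative of $\varphi$ tends to zero faster than any power of $|\omega_1\omega_2|$ as the axes are approached. Hence $\varphi$ is $C^\infty$. Since $\mathcal L(\omega_1\omega_2)=0$, we have $\mathcal L\varphi=-\frac12\varphi$. Thus $\pi_r(\omega)=(\omega_1+\varphi(\omega),\,\omega_2)^\top$ solves (9). Its output $\omega_1+\varphi(\omega)$ differs from $C\Phi(\omega)=\omega_1$ in every neighborhood of the origin.

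When the generator has bounded trajectories and both models are hyperbolic, analyticity can be dropped. This follows from the classical Lyapunov–Perron argument (compare [5, 14]), which we include for completeness.

**Proposition 5.2.** *In the setting of Theorem 4.2, suppose also that $\sup_{t\in\mathbb R}\|e^{tS}\|<\infty$ and that neither $A$ nor $A_r$ has an eigenvalue on the imaginary axis. Then both uniqueness statements hold among $C^1$ solutions.*

*Proof.* Near the origin, each model has the form $\dot x=f(x,u)$ with $f$ smooth, and $F=\partial_xf(0,0)$ equals $A$ or $A_r$. Let $P_-$ and $P_+$ be the stable and unstable spectral projectors of $F$. Put

$$
\kappa=\int_0^\infty\big(\|e^{\tau F}P_-\|+\|e^{-\tau F}P_+\|\big)\,d\tau<\infty .
$$

Let $d$ be the difference of two $C^1$ solutions. Both vanish at $0$, so the mean value inequality gives $\|\mathcal Ld-Fd\|\le\|d\|/(2\kappa)$ on a small closed ball about $0$. For small $\omega_0$, the whole orbit $e^{tS}\omega_0$ stays in this ball. Then $\xi(t)=d(e^{tS}\omega_0)$ is bounded on $\mathbb R$, and $\eta=\dot\xi-F\xi$ satisfies $\|\eta\|\le\|\xi\|/(2\kappa)$. Since $\xi$ is bounded, variation of constants gives

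$$
\xi(t)=\int_0^\infty\big(e^{\tau F}P_-\,\eta(t-\tau)-e^{-\tau F}P_+\,\eta(t+\tau)\big)\,d\tau .
$$

Hence $\sup\|\xi\|\le\frac12\sup\|\xi\|$, and $d(\omega_0)=\xi(0)=0$. ∎

### 5.2. Comparison with existing arguments

The proof in [13] first expands (2) into an infinite family of Sylvester equations. It then expands the nonlinear equation (5) and treats degree one, degree two and the higher degrees separately. Each stage substitutes the earlier coefficients, and in degree two the contribution of the mass matrix must be cancelled against $H_r$ and $B_rL_2$. In the lifted form, all of this is replaced by the substitution of (8) into (6). The mass matrix is absorbed by the chain rule, and there are no cases.

Comparing Kronecker coefficients also needs a symmetrization convention, because $P\omega^{(k)}\equiv0$ does not imply $P=0$ when $r,k\ge2$. Identity (7) concerns the map $g_k$ itself and holds for any representing matrix $P$, so this issue does not arise.

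Another proof could be assembled from the projection observation in [6] and the uniqueness of Taylor polynomials in [14, Lemmas 2.1–2.2, Theorem 2.3, Proposition 2.4]. That route covers general nonlinear systems. It requires solving (4) for $\dot z$, estimating the nonlinear remainder, recursing over Taylor polynomials, and importing the spectrum of the homological operator. Here the operator $Z(\mathcal L-A)$ is linear and preserves degrees, so no estimate is needed, and the single line (7) replaces the spectral result.

## 6. Conclusions and future directions

For analytic solutions and under the assumptions of [13], moment matching on quadratic manifolds follows from the chain rule, one lowest-degree term and the Cayley–Hamilton theorem. The same argument covers polynomial manifolds of any degree. Like the original theorem, it identifies the invariant manifolds and their outputs, and it does not assert that they attract other trajectories. A natural next step is to use the freedom in $W$ to obtain attraction on a prescribed region.
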